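\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\1}{{\bf 1}}
\newcommand{\He}{\mathrm{He}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title[Oscillating processes with opposite signs]{Oscillating Gaussian Processes with Coefficients of Opposite Sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation of $\alpha_-<0<\alpha_+$ from the observations $X_t=\alpha_+Y_t\1_{Y_t>0}+\alpha_-Y_t\1_{Y_t<0}$, $t=1,\dots,n$, where $Y$ is a centered stationary Gaussian sequence with unit variance. The signs of $Y$ are hidden, and $\alpha_+$ and $-\alpha_-$ are identifiable only up to order. We let them range over $[\frac12,2]$, and we assume that the unknown covariance of $Y$ is of order $t^{2H-2}$ with increments $O(t^{2H-3})$, where $H\in(\frac12,1)$ is known. We show that the minimax rate has exponent $\frac14$ for $H\le\frac34$, exponent $H-\frac12$ for $\frac34\le H\le\frac56$, and exponent $2-2H$ for $H\ge\frac56$. The bounds match up to an arbitrarily small power of $n$ when the constant defining the covariance class is large enough. The moment estimators attain this exponent only for $H\le\frac34$. The main step is the construction of a long memory process whose signs are almost as hard to infer from its absolute values as its covariance allows.
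\end{abstract}

\maketitle

\section{Introduction}
Processes whose variability takes one value above a threshold and another below it appear as solutions of stochastic differential equations with a discontinuous diffusion coefficient. Lejay and Pigato \cite{LP} estimated the two values when the noise is Brownian. When the noise is a fractional Brownian motion with $H>\frac12$, Garz\'on, Le\'on and Torres \cite{GLT} showed that the solution is a piecewise linear function of the noise. This led Ilmonen, Torres and Viitasaari \cite{ITV} to introduce the oscillating Gaussian process
\begin{equation}\label{eq:ogp}
X_t=\alpha_+Y_t\1_{Y_t>0}+\alpha_-Y_t\1_{Y_t<0},
\end{equation}
where $Y$ is a stationary Gaussian process with unit variance and covariance $r$. For positive $\alpha_\pm$ they estimated the coefficients from the first two moments of $X$. Over a time span $T$, the error is of order $T^{-1/2}$ if $r$ is integrable and of order $T^{H-1}$ if $r(t)\sim Ct^{2H-2}$.

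Remarks 1 and 2 of \cite{ITV} point out that the method extends to $\alpha_-<0<\alpha_+$. In this article we determine how accurate it is in that case, and how much any other method can gain. The problem differs from the one with positive coefficients, because the map $Y_t\mapsto X_t$ now folds the real line. The sign of $Y_t$ is not observed, and $X_t$ is a mixture of two half-normal laws which coincide when $\alpha_+=-\alpha_-$.

For independent observations, mixtures with nearly equal components can be estimated only at the rate $n^{-1/4}$, as shown by Chen \cite{Chen}. Dependence among the hidden labels can help. Zhang and Weinberger \cite{ZW} found the minimax rate, up to a logarithm, for a Gaussian location mixture whose labels form a slowly mixing Markov chain; see also Karagulyan and Ndaoud \cite{KN}. Lee, Mukherjee and Mukherjee \cite{LMM} studied Ising labels when the components are separated. In these works the noise is independent of the labels. In \eqref{eq:ogp} the labels $\sgn Y_t$ and the noise $|Y_t|$ come from the same process, so the noise has long memory and carries information about the labels. On the long memory side, Bai and Taqqu \cite{BT} stressed that a small perturbation of a function such as $|y|$ lowers its Hermite rank to one. We use this effect as a source of information. We are not aware of earlier minimax results for \eqref{eq:ogp} with opposite signs.

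We observe $X_1,\dots,X_n$ and take $\alpha_+$ and $-\alpha_-$ in $[\frac12,2]$, up to order. The covariance is unknown, but it is of order $t^{2H-2}$ with increments $O(t^{2H-3})$, and $H\in(\frac12,1)$ is given (Assumption \ref{ass:cov}). We prove that the best uniform rate is $n^{-\gamma(H)}$, up to arbitrarily small powers of $n$, where
\begin{equation}\label{eq:gamma}
\gamma(H)=\begin{cases}\frac14,&\frac12<H\le\frac34,\\[2pt] H-\frac12,&\frac34\le H\le\frac56,\\[2pt] 2-2H,&\frac56\le H<1.\end{cases}
\end{equation}
The upper bound holds for every value of the constant in Assumption \ref{ass:cov}. The lower bound holds once this constant is large enough, depending on the power of $n$ that is given up. The moment estimators have the uniform exponent $\min(\frac14,1-H)$. Their exponent is therefore optimal for $H\le\frac34$ and can be improved for every $H>\frac34$. For $\frac34<H<\frac78$, estimation is faster than it is with independent observations. In the same setting and the same sense, we show that the hypothesis $\alpha_+=-\alpha_-$ can be tested at the separation rate $n^{-\max(1/4,H-1/2)}$ and no faster.

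The lower bound for $H\le\frac56$ is the main difficulty. It rests on an example, obtained from the boundary values of a Gaussian free field on a weighted half-plane. This is a discrete analogue, with widely separated scales, of the extension in \cite{CS}. Given the absolute values of the field, its signs form an Ising model. We use this fact and the associated percolation coupling, which come from Lupu \cite{Lupu} and Lupu and Werner \cite{LW}, together with Newman's inequality \cite{Newman} and the usual second moment method \cite{IS}. The coupling gives the mean of the conditional sign correlation, which is of order $t^{2H-2}$. That alone would only exclude exponents above $H/2$. The new estimate (Proposition \ref{prop:signs}) shows that in our example the $L^4$ norm of the conditional correlation is almost as small as its mean.

Section \ref{sec:process} defines the model and collects facts about its moments, covariances and hidden signs. Section \ref{sec:calibration} states the results on estimation and testing. The upper bounds are proved in Subsection \ref{sub:upper}, the example is built in Subsection \ref{sub:example}, and the lower bound is completed in Subsection \ref{sub:lower}. Some open questions close the article.

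\section{Oscillating Gaussian processes with opposite signs}\label{sec:process}
Throughout, $Y=(Y_t)_{t\in\Z}$ is a centered stationary Gaussian sequence with covariance $r$ and $r(0)=1$. We write $a=\alpha_+$ and $b=-\alpha_-$.

\begin{definition}
For $a,b>0$, the oscillating process with opposite signs is
\begin{equation}\label{eq:model}
X_t=\frac{a+b}2|Y_t|+\frac{a-b}2Y_t=s|Y_t|e^{\theta\sgn Y_t},
\end{equation}
where $s=\sqrt{ab}$ and $\theta=\frac12\log(a/b)$. The law of $(X_1,\dots,X_n)$ is denoted by $P_{a,b,r}$.
\end{definition}

Since $Y$ and $-Y$ have the same law, $P_{a,b,r}=P_{b,a,r}$. We therefore work with the parameter set
$$
\mathcal A=\{(a,b):\tfrac12\le b\le a\le2\}.
$$
The ordered pair is identifiable, because the moments $\mu_i=\E X_0^i$ satisfy
\begin{equation}\label{eq:moments}
a+b=\sqrt{2\pi}\,\mu_1,\qquad (a-b)^2=4\mu_2-2\pi\mu_1^2.
\end{equation}

Let $\varphi$ be the standard normal density and $\He_k$ the Hermite polynomials. For $F\in L^2(\varphi)$ put $c_k(F)=\E[F(Y_0)\He_k(Y_0)]/\sqrt{k!}$. Set
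$$
\nu_n=\frac1{n^2}\sum_{t,u=1}^nr(t-u)^2.
$$

\begin{lemma}\label{lem:cov}
If $F\in L^2(\varphi)$ and $|\lambda_t|\le1/n$, then
\begin{equation}\label{eq:var}
\Var\Big(\sum_{t=1}^n\lambda_tF(Y_t)\Big)\le c_1(F)^2\nu_n^{1/2}+\|F\|_2^2\,\nu_n.
\end{equation}
Moreover,
\begin{equation}\label{eq:arcsin}
\begin{split}
\Cov(\sgn Y_0,\sgn Y_t)&=\tfrac2\pi\arcsin r(t),\\
\Cov(\log|Y_0|,\log|Y_t|)&=\tfrac12\big(\arcsin r(t)\big)^2.
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
We have $\Cov(F(Y_0),F(Y_t))=\sum_{k\ge1}c_k(F)^2r(t)^k$, and \eqref{eq:var} follows by the Cauchy--Schwarz inequality. The first identity in \eqref{eq:arcsin} is Sheppard's formula. For the second, integration by parts and the three-term recurrence give
$$
\E[\log|Y_0|\He_{2k}(Y_0)]=\E[\He_{2k-1}(Y_0)/Y_0]=(-2)^{k-1}(k-1)!
$$
for $k\ge1$. Finally, $\sum_{k\ge1}4^{k-1}((k-1)!)^2x^{2k}/(2k)!=\frac12(\arcsin x)^2$.
\end{proof}

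For moments of higher order we use the diagram formula, in the manner of Taqqu \cite{Taqqu}.

\begin{lemma}\label{lem:diagram}
Let $Z_1,\dots,Z_l$, $l\le4$, be jointly Gaussian standard normal variables with correlations $|\rho_{ij}|\le\frac14$ for $i\ne j$. If $F_i\in L^4(\varphi)$, then
$$
\E\prod_iF_i(Z_i)=\sum_{(k_{ij})}\prod_{i<j}\frac{\rho_{ij}^{k_{ij}}}{k_{ij}!}\prod_i\sqrt{d_i!}\,c_{d_i}(F_i).
$$
The sum runs over loopless multigraphs on $\{1,\dots,l\}$, with edge multiplicities $k_{ij}$ and degrees $d_i$. Each term is bounded in absolute value by $\prod_{i<j}|3\rho_{ij}|^{k_{ij}}\prod_i|c_{d_i}(F_i)|$.
\end{lemma}
\begin{proof}
For polynomials this is the diagram formula. The bound follows from $d_i!\le3^{d_i}\prod_jk_{ij}!$. It shows that the right-hand side is continuous in each $F_i\in L^2(\varphi)$. The left-hand side is continuous on $L^4(\varphi)$, where the polynomials are dense.
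\end{proof}

We next describe what absolute values reveal about signs. Let $W\sim\mathcal N(0,Q^{-1})$ be indexed by a finite set. We call $W$ \emph{ferromagnetic} if $Q_{xy}\le0$ for all $x\ne y$. In that case $Q^{-1}$ has nonnegative entries. Given $|W|=(|W_x|)_x$, the signs $\sigma_x=\sgn W_x$ form a zero-field Ising model with couplings
$$
J_e=-Q_{xy}|W_xW_y|\ge0,\qquad e=\{x,y\}.
$$
Put
$$
G_{xy}=\E\big[\sigma_x\sigma_y\,\big|\,|W|\big].
$$
Given $|W|$, let $g$ be a centered Gaussian vector with covariance $G$. Griffiths' first inequality and Newman's Gaussian inequality \cite{Newman} state that, for any sites $x_1,\dots,x_k$, not necessarily distinct,
\begin{equation}\label{eq:newman}
0\le\E\big[\sigma_{x_1}\cdots\sigma_{x_k}\,\big|\,|W|\big]\le\E\big[g_{x_1}\cdots g_{x_k}\,\big|\,|W|\big].
\end{equation}

Following \cite{ES,Lupu,LW}, given $W$ we open the edges $e=\{x,y\}$ independently with probabilities $(1-e^{-2J_e})\1_{\sigma_x=\sigma_y}$. We write $x\leftrightarrow y$ if an open path joins $x$ and $y$.

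\begin{lemma}\label{lem:closed}
We have $G_{xy}=\Prob(x\leftrightarrow y\mid|W|)$. Let $E$ be a set of edges, and let $Q'$ be obtained from $Q$ by setting the off-diagonal entries indexed by $E$ to zero. Then $Q'$ is positive definite, and for $W'\sim\mathcal N(0,(Q')^{-1})$,
$$
\Prob(x\leftrightarrow y,\ \text{all edges of $E$ are closed})\le\Corr(W'_x,W'_y).
$$
\end{lemma}
\begin{proof}
The joint density of the field and the edges is
$$
\frac1{\mathcal Z}e^{-\frac12\sum_xQ_{xx}w_x^2}\prod_{e\text{ closed}}e^{-J_e}\prod_{e=\{i,j\}\text{ open}}(e^{J_e}-e^{-J_e})\1_{\sigma_i=\sigma_j},
$$
where $\mathcal Z=\int e^{-w^\top Qw/2}dw$. Given $|W|$ and the edges, the signs are therefore constant on open clusters, and independent and symmetric across clusters. This proves the first claim.

Positive definiteness follows from $w^\top Q'w\ge|w|^\top Q'|w|\ge|w|^\top Q|w|$. Bounding $e^{-J_e}$ by $1$ for $e\in E$ shows that the probability in question is at most $(\mathcal Z'/\mathcal Z)\Prob'(x\leftrightarrow y)$, where primes refer to $Q'$. Since the covariances of $W'$ are nonnegative, Jensen's inequality gives
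$$
\frac{\mathcal Z}{\mathcal Z'}=\E\exp\Big(-\sum_{\{i,j\}\in E}Q_{ij}W'_iW'_j\Big)\ge1.
$$
By the first claim and Sheppard's formula,
$$
\Prob'(x\leftrightarrow y)=\tfrac2\pi\arcsin\Corr(W'_x,W'_y)\le\Corr(W'_x,W'_y).\qedhere
$$
\end{proof}

\section{Model calibration}\label{sec:calibration}
Let $\hat\mu_i=n^{-1}\sum_{t\le n}X_t^i$. In view of \eqref{eq:moments}, the moment estimators of \cite{ITV} take the form
\begin{equation}\label{eq:mom}
\check a,\ \check b=\sqrt{\frac\pi2}\,\hat\mu_1\pm\frac12\sqrt{|4\hat\mu_2-2\pi\hat\mu_1^2|}.
\end{equation}

\begin{proposition}\label{prop:mom}
Uniformly over $(a,b)\in\mathcal A$ and over all covariances $r$,
$$
|\check a-a|+|\check b-b|=O_P(\nu_n^{1/4}).
$$
\end{proposition}
\begin{proof}
Put $d=a-b$. As functions of $Y_t$, both $X_t$ and $X_t^2$ have first Hermite coefficient $O(d)$. By \eqref{eq:var}, the two quantities in \eqref{eq:moments} are estimated with error $O_P(d\nu_n^{1/4}+\nu_n^{1/2})$. Now use $|\sqrt{|x|}-d|\le|x-d^2|/d$ if $d\ge\nu_n^{1/4}$, and $|\sqrt{|x|}-d|\le|x-d^2|^{1/2}$ otherwise.
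\end{proof}

From now on $H\in(\frac12,1)$ is fixed, and we put
$$
\beta=2-2H,\qquad \gamma=\gamma(H),\qquad\gamma_0=\max(\tfrac14,H-\tfrac12).
$$

\begin{assumption}\label{ass:cov}
For some $A\ge1$ and all integers $t\ge A$,
$$
A^{-1}t^{-\beta}\le r(t)\le At^{-\beta},\qquad|r(t+1)-r(t)|\le At^{-\beta-1}.
$$
The set of such covariances with $r(0)=1$ is denoted by $\mathcal R(H,A)$.
\end{assumption}

Fractional Gaussian noise satisfies this assumption.

\begin{remark}\label{rem:mom}
On $\mathcal R(H,A)$, the quantity $\nu_n$ is of order $n^{-1}$, $n^{-1}\log n$ or $n^{-2\beta}$ according as $H<\frac34$, $H=\frac34$ or $H>\frac34$. Hence the moment estimators have the uniform exponent $\min(\frac14,1-H)$. For fixed $a\ne b$ their error is of exact order $n^{H-1}$. Indeed, $\check a+\check b=\sqrt{2\pi}\hat\mu_1$, and \eqref{eq:model} and \eqref{eq:var} give $\hat\mu_1-\mu_1=\frac{a-b}{2n}\sum_{t\le n}Y_t+O_P(\nu_n^{1/2})$.
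\end{remark}

For estimators $\hat a,\hat b$ based on $X_1,\dots,X_n$ and for $\varepsilon>0$, define
$$
\mathrm{Err}_n(\hat a,\hat b;\varepsilon,A)=\sup_{(a,b)\in\mathcal A,\ r\in\mathcal R(H,A)}P_{a,b,r}\big(|\hat a-a|+|\hat b-b|>\varepsilon\big).
$$
The next two theorems identify the optimal exponent. All proofs are given in the subsections that follow.

\begin{theorem}\label{thm:upper}
For every $\eta>0$ there are estimators $\hat a,\hat b$, depending only on $H$ and $\eta$, such that for every $A$,
$$
\mathrm{Err}_n(\hat a,\hat b;n^{-\gamma+\eta},A)\to0.
$$
\end{theorem}

\begin{theorem}\label{thm:lower}
For every $\eta>0$ there is $A=A(H,\eta)$ such that
$$
\liminf_{n\to\infty}\ \inf_{\hat a,\hat b}\ \mathrm{Err}_n(\hat a,\hat b;n^{-\gamma-\eta},A)\ge\frac12.
$$
If $H<\frac34$, then for some $A=A(H)$ the same holds with $n^{-\gamma-\eta}$ replaced by any sequence that is $o(n^{-1/4})$.
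\end{theorem}

Thus for $H<\frac34$ the moment estimators are optimal up to a constant factor. For $H\le\frac56$, Theorem \ref{thm:lower} comes from the following example, in which $r$ and $s$ may be revealed to the statistician.

\begin{theorem}\label{thm:example}
For every $\eta>0$ there are constants $A,C$ and a covariance $r\in\mathcal R(H,A)$ such that, for all $n\ge1$ and $\theta\ge0$,
$$
\big\|P_{e^\theta,e^{-\theta},r}-P_{1,1,r}\big\|_{TV}\le C\big(\theta n^{\gamma_0+\eta}\big)^2.
$$
If $H<\frac34$, one can take $\eta=0$.
\end{theorem}

The exponent $\gamma_0$ in this example is sharp for every $H$. This follows from the next result, which concerns the question of testing raised at the end of \cite{ITV}.

\begin{theorem}\label{thm:test}
For every $\eta>0$ there are tests of $a=b$ against $a-b\ge n^{-\gamma_0+\eta}$, depending only on $H$ and $\eta$, whose two error probabilities tend to zero uniformly over $(a,b)\in\mathcal A$ and $r\in\mathcal R(H,A)$, for every $A$.
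\end{theorem}

\begin{remark}
Theorem \ref{thm:lower} remains true if we also require that $t^\beta r(t)$ converge, as in the long memory condition of \cite{ITV}. To see this, replace each covariance $r$ used in its proof by the normalised version of $r(t)e^{-|t|/M}+(M+|t|)^{-\beta}$. This lies in $\mathcal R(H,A')$ with $A'$ independent of $M\ge1$, and it has the required limit. The covariance matrices in that proof are nonsingular. So for fixed $n$ the change in the law of the data tends to zero in total variation as $M\to\infty$.
\end{remark}

\subsection{Proofs of Theorems \ref{thm:upper} and \ref{thm:test}}\label{sub:upper}
For $H\le\frac34$ both theorems follow from Proposition \ref{prop:mom}. We therefore assume that $\beta<\frac12$. Then $\gamma=\min(\frac{1-\beta}2,\beta)$ and $\gamma_0=\frac{1-\beta}2$. Put $\epsilon=n^{-\gamma}$, and fix $\eta>0$ small in terms of $H$, in particular $\eta<\beta/6$.

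We write $x\lesssim y$ if $x\le n^{C\eta}y$ for all large $n$, where $C$ depends only on $H$. Constants that depend on $A$ or $\eta$ are absorbed in the factor $n^\eta$. For random $x$, the inequality is to hold with probability tending to one, uniformly in the parameters. By Chebyshev's inequality, $\E x^2\lesssim y^2$ implies $|x|\lesssim y$. Since $\eta$ is arbitrary, Theorem \ref{thm:upper} requires estimators with error $\lesssim\epsilon$.

We start with Le Cam's discretisation device \cite[Section 5.7]{vdV}. Let $\Delta=n^{-\beta/2+\eta}$, and let $(\tilde a,\tilde b)$ be the point nearest to $(\check a,\check b)$ in a fixed $\Delta$-separated $\Delta$-net of $\mathcal A$. By Proposition \ref{prop:mom}, with probability tending to one it is among the boundedly many net points within distance $2\Delta$ of $(a,b)$. By a union bound, we may treat it as a nonrandom point with this property. Let $\tilde s$ and $\tilde\theta$ be the corresponding values of $s$ and $\theta$.

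\begin{proposition}\label{prop:large}
If $\tilde\theta>\frac12n^{-\eta}$, there are estimators with $|\hat a-a|+|\hat b-b|\lesssim n^{-\beta}$.
\end{proposition}
\begin{proof}
For $x>0$ let
$$
p_{a,b}(x)=\frac{\varphi(x/a)}a+\frac{\varphi(x/b)}b,\qquad p^*_{a,b}(x)=\frac{x\varphi(x/a)}{a^2}-\frac{x\varphi(x/b)}{b^2}.
$$
Then $\E f(X_0)=\int_0^\infty fp_{a,b}$ and $\E[f(X_0)Y_0]=\int_0^\infty fp^*_{a,b}$. The functions $\partial_ap$, $\partial_bp$ and $p^*$ are linearly independent when $a\ne b$. Their Gram determinant in $L^2(0,\infty)$ is a power of $s$ times a real analytic function of $\theta$. It is therefore at least $c\theta^C$ on $\mathcal A$, with absolute constants.

Hence there is a linear combination $f$ of these three functions at $(\tilde a,\tilde b)$ such that $\|f\|_\infty\lesssim1$ and, at $(\tilde a,\tilde b)$,
$$
\int f\,\partial_ap=1,\qquad\int f\,\partial_bp=\int fp^*=0.
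$$
Put $\hat a=\tilde a+n^{-1}\sum_{t\le n}f(X_t)-\int fp_{\tilde a,\tilde b}$. By Taylor's formula, the bias is $\lesssim\Delta^2$ and $|\E[f(X_0)Y_0]|\lesssim\Delta$. By \eqref{eq:var}, the variance is $\lesssim\Delta^2n^{-\beta}+n^{-2\beta}$. So $|\hat a-a|\lesssim n^{-\beta}$, and $b$ is treated in the same way.
\end{proof}

Suppose now that $\tilde\theta\le\frac12n^{-\eta}$. Then $\theta\le n^{-\eta}$, and $a/\tilde s$ and $b/\tilde s$ are $1+O(n^{-\eta})$. We keep only every $D$th observation, where $D=\lceil n^\eta\rceil$, and relabel these as $X_1,\dots,X_N$, with $N=\lfloor n/D\rfloor$. We relabel $Y$ accordingly. Its covariance is now $\rho(t)=r(Dt)$, and for large $n$ and $t\ge1$,
\begin{equation}\label{eq:rho}
t^{-\beta}\lesssim\rho(t)\le An^{-\eta\beta}t^{-\beta},\qquad|\rho(t+1)-\rho(t)|\le At^{-\beta-1}.
\end{equation}

By \eqref{eq:model}, $\log X_t=\log s+\theta\sgn Y_t+\log|Y_t|$. We separate the last two terms, up to a function of high Hermite rank. Fix an integer $q\ge4/(\eta\beta)$. Let $\psi$ be the polynomial of degree at most $3q$ such that, for $0\le j\le3q$,
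$$
\int_0^\infty\psi(x)x^j\varphi(x)dx=\begin{cases}0,&j\text{ even},\\ \int_0^\infty(\log x)\,x^j\varphi(x)dx,&j\text{ odd}.\end{cases}
$$
It exists because the Gram matrix of the monomials is nonsingular. Put $\psi_t=\psi(X_t/\tilde s)$ and $\chi_t=\log(X_t/\tilde s)-\psi_t$.

\begin{lemma}\label{lem:split}
We have
\begin{align*}
\psi_t&=\theta\sgn Y_t+\zeta(Y_t)+e(Y_t),\\
\chi_t&=\log(s/\tilde s)+\log|Y_t|-\zeta(Y_t)-e(Y_t),
\end{align*}
where $c_k(\zeta)=0$ for $k<q$, $\|\zeta\|_8=O(1)$ and $\|e\|_8=O(n^{-4})$.
\end{lemma}
\begin{proof}
Let $k<q$. Take $f=\psi$ if $k$ is even and $f=\psi-\log$ if $k$ is odd, and consider
$$
u\mapsto\int_0^\infty f(uy)y^k\varphi(y)dy=u^{-k-1}\int_0^\infty f(x)x^k\varphi(x/u)dx.
$$
Its derivatives of order less than $q$ at $u=1$ are linear combinations of $\int_0^\infty f(x)x^{k+2i}\varphi(x)dx$, $i<q$, and these vanish. So the function is $O(|u-1|^q)$. Taking $u=a/\tilde s$ and $u=b/\tilde s$ gives
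$$
\E[\psi_tY_t^k]=\theta\,\E[Y_t^k\sgn Y_t]+O(n^{-4}).
$$
Let $e(Y_t)$ be the projection of $\psi_t-\theta\sgn Y_t$ onto the polynomials in $Y_t$ of degree less than $q$, and let $\zeta(Y_t)$ be the remainder.
\end{proof}

For integers $1\le w\le m\le N/4$, consider the pairs $(t,t+h)$ with $1\le t\le N/2$ and $m\le h<m+w$. Let $U$ be the average of $\psi_t\psi_{t+h}$ over these pairs. Let $V$ be the average of $(\chi_t-\bar\chi)(\chi_{t+h}-\bar\chi)$, where $\bar\chi=N^{-1}\sum_{t\le N}\chi_t$. Put $\omega(h)=\arcsin\rho(h)$.

\begin{lemma}\label{lem:UV}
With the sums taken over $m\le h<m+w$,
\begin{align}
\Big|U-\frac{2\theta^2}{\pi w}\sum_h\omega(h)\Big|&\lesssim(nw)^{-1/2}+\theta n^{-1/2}w^{-\beta/2}+\theta^2n^{-\beta},\label{eq:U}\\
\Big|V-\frac1{2w}\sum_h\omega(h)^2\Big|&\lesssim(mn)^{-\beta}+n^{-1/2}w^{1/2-2\beta}.\label{eq:V}
\end{align}
\end{lemma}
\begin{proof}
The term $e$ changes $U$ and $V$ by $O(n^{-4})$ in $L^2$, so we drop it. Put
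$$
F=\theta\sgn+\,\zeta,\qquad F^*=\log|\cdot|-\E\log|Y_0|-\zeta.
$$
For $k<q$, the coefficient $c_k(F)$ is $O(\theta)$ and vanishes for even $k$, while $c_k(F^*)$ vanishes for odd $k$ and for $k=0$. By \eqref{eq:var}, any average of the $F^*(Y_t)$ with weights $O(1/N)$ is $\lesssim n^{-\beta}$ in absolute value. Hence $V$ differs by $\lesssim n^{-2\beta}$ from the average $V^*$ of $F^*(Y_t)F^*(Y_{t+h})$.

By \eqref{eq:rho}, $\rho(h)^q=O(n^{-4})$ for $h\ge1$. So \eqref{eq:arcsin} shows that $\E U$ and $\E V^*$ are the centerings in \eqref{eq:U} and \eqref{eq:V}, up to $O(n^{-4})$.

To bound the variances, take two pairs $(t_1,t_2)$ and $(t_3,t_4)$, and apply Lemma \ref{lem:diagram} to the distinct indices among them. Graphs with a vertex of degree at least $q$ contribute $O(n^{-4})$ in total, and boundedly many graphs remain. We omit the $O(n^{-4})$ terms below. Let $\rho_i$ be the largest correlation between $Y_{t_i}$ and a variable of the other pair. Call an edge crossing if it joins the two pairs. When the four indices are distinct, the covariance of the two products is the sum over graphs with a crossing edge.

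\emph{Variance of $U$.} Suppose that the four indices are distinct. All degrees are odd, so the number of crossing edges is even. The covariance is therefore $O(\theta^4(\rho_1^2+\rho_2^2))$, and its average is $\lesssim\theta^4n^{-2\beta}$.

Suppose that exactly one index is shared, and let $u,u'$ be the other two. Each of $u,u'$ has odd degree and contributes a factor $O(\theta)$. The vertex $u$ is joined either to $u'$ or to the shared index. So the covariance is $O(\theta^2(\rho(u-u')+m^{-\beta}))$. For given lags $h,h'$, such configurations form a fraction $O(1/N)$ of all, and $u-u'=\pm h\pm h'$. Their contribution is thus $\lesssim\theta^2n^{-1}w^{-\beta}$.

Identical pairs contribute $O(1/(Nw))$. This proves \eqref{eq:U}.

\emph{Variance of $V^*$.} We claim that the covariance of the two products is
\begin{equation}\label{eq:Vcov}
O\big(\rho_1^2\rho_2^2+\rho_3^2\rho_4^2+m^{-2\beta}(\rho_1^2+\rho_2^2)\big).
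\end{equation}
For distinct indices, all degrees are even and at least two, and there are at least two crossing edges. A graph with no edge between $t_1$ and $t_2$ is bounded by the first term. A graph with no edge between $t_3$ and $t_4$ is bounded by the second, and every other graph by the third. Suppose that exactly one index is shared, say $t_1$. Then $\rho_1=1$, and $t_2$ has degree at least two with all its neighbours in the other pair. Each graph, as well as the product of the two means, is then $O(\rho_2^2)$. For identical pairs, $\rho_1=\rho_2=1$. This proves \eqref{eq:Vcov}.

The average of the third term is $\lesssim(mn)^{-2\beta}$. Since $2\beta<1$, for any $u'$,
$$
\frac1w\sum_h\rho(t+h-u')^2\le C(w+|t+m-u'|)^{-2\beta}.
$$
By the rearrangement inequality, the average of each of the first two terms is at most
$$
\frac CN\sum_{j=1}^Nj^{-2\beta}(w+j)^{-2\beta}\lesssim n^{-1}w^{1-4\beta}+n^{-4\beta}.
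$$
This proves \eqref{eq:V}.
\end{proof}

The statistic $V$ estimates the unknown correlation, so that $U/\sqrt V$ estimates a multiple of $\theta^2$. The right choice of the lag depends on the size of $\theta$.

\begin{proposition}\label{prop:rung}
There is $C_1=C_1(H)$ with the following property. For each $\tau\in[n^{C_1\eta}\epsilon,n^{-\eta}]$ there is a statistic $T_\tau$ such that
$$
|T_\tau-\theta^2|\le n^{C_1\eta}\tau\epsilon
$$
with probability tending to one, uniformly over the parameters with $\theta\le\tau$.
\end{proposition}
\begin{proof}
Put
$$
\kappa=\epsilon/\tau,\qquad p=\max(3,1/\beta),\qquad m=\lceil n\kappa^p\rceil,\qquad w=\lceil\kappa m\rceil.
$$
We have $n\kappa^p\ge n\epsilon^p\ge1$. Hence $m\le2n\kappa^p$ and $w\ge n\kappa^{p+1}$. Also $w\le m\le N/4$ for large $n$, if $C_1\ge1$. We claim that
\begin{align}
(m/n)^\beta&\le C\kappa,&n^{-1/2}w^{-\beta/2}m^\beta&\le C\epsilon,\label{eq:ineq1}\\
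(nw)^{-1/2}m^\beta&\le C\tau\epsilon,&n^{-1/2}w^{1/2-2\beta}m^{2\beta}&\le C\kappa.\label{eq:ineq2}
\end{align}
The first bound in \eqref{eq:ineq1} holds because $p\beta\ge1$. The left side of the second is at most $Cn^{(\beta-1)/2}\kappa^{\beta(p-1)/2}\le C\epsilon$.

Since $\tau\epsilon=\epsilon^2/\kappa$, the first bound in \eqref{eq:ineq2} follows from
$$
n^{\beta-1}\kappa^{p\beta-(p-1)/2}\le\epsilon^2.
$$
If $\beta\ge\frac13$, this holds because $\epsilon^2=n^{\beta-1}$ and the exponent of $\kappa$ is $3\beta-1\ge0$. If $\beta<\frac13$, the left side equals $\epsilon^2(n\kappa^{p/2})^{3\beta-1}\le\epsilon^2$. Finally, the left side of the second bound in \eqref{eq:ineq2} is at most $(m/n)^{2\beta}$ if $\beta\le\frac14$, and at most $C\kappa^{(p+1)/2-2\beta}$ if $\beta>\frac14$. Both are $O(\kappa)$.

By \eqref{eq:rho}, $m^{-\beta}\lesssim\omega(m)$, and $|\omega(h)-\omega(m)|\le C\kappa m^{-\beta}$ for $m\le h<m+w$. Lemma \ref{lem:UV} and the four bounds now give, for $\theta\le\tau$,
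$$
\big|\tfrac\pi2U-\theta^2\omega(m)\big|\lesssim\tau\epsilon\,\omega(m),\qquad|2V-\omega(m)^2|\lesssim\kappa\,\omega(m)^2.
$$
The implied exponents do not depend on $C_1$, and $\kappa\le n^{-C_1\eta}$. So for $C_1$ large enough, $T_\tau=\frac\pi2U/\sqrt{2|V|}$ has the stated property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $\tilde\theta>\frac12n^{-\eta}$, use Proposition \ref{prop:large}. Otherwise put
$$
\log\hat s=\log\tilde s+\bar\chi-\E\log|Y_0|.
$$
By Lemma \ref{lem:split} and \eqref{eq:var}, $|\hat s-s|\lesssim n^{-\beta}\le\epsilon$.

To estimate $\theta$, let $\tau_j=n^{-j\eta}$, and let $J$ be the largest index with $\tau_J\ge n^{(C_1+3)\eta}\epsilon$. Then $1\le J\le1/\eta$. With probability tending to one, for all $1\le j\le J$ such that $\theta\le\tau_j$,
\begin{equation}\label{eq:ladder}
|T_{\tau_j}-\theta^2|\le n^{C_1\eta}\tau_j\epsilon\le n^{-\eta}\tau_{j+1}^2.
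\end{equation}
Stop at the first $j\le J$ with $T_{\tau_j}>\frac12\tau_{j+1}^2$, and put $\hat\theta=T_{\tau_j}^{1/2}$. If there is no such $j$, put $\hat\theta=0$.

We know that $\theta\le\tau_1$. If $\theta\le\tau_j$ and we do not stop at $j$, then \eqref{eq:ladder} gives $\theta\le\tau_{j+1}$. So \eqref{eq:ladder} applies at the stopping index, and there
$$
|\hat\theta-\theta|\le\frac{|T_{\tau_j}-\theta^2|}{T_{\tau_j}^{1/2}}\lesssim\epsilon.
$$
If we never stop, then $\theta\le\tau_{J+1}\lesssim\epsilon$. Take $\hat a=\hat se^{\hat\theta}$ and $\hat b=\hat se^{-\hat\theta}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
Reject if $\tilde\theta>\frac12n^{-\eta}$. Under $a=b$, this has probability tending to zero. Otherwise compute $U$ with $m=w=\lceil n^{1-C_2\eta}\rceil$, where $C_2\ge2$.

The centering in \eqref{eq:U} is $\gtrsim\theta^2m^{-\beta}$. So we can choose $C_2=C_2(H)$ such that the last error term in \eqref{eq:U}, including its factor $n^{C\eta}$, is at most a quarter of the centering. The other two error terms are $\lesssim n^{-1}+\theta n^{-(1+\beta)/2}$. Hence there is $C_3=C_3(H)$ such that $U\le n^{-1+C_3\eta}$ with probability tending to one when $\theta=0$. Reject if $U$ exceeds this level.

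If $\theta\ge n^{C_4\eta-(1-\beta)/2}$ with $C_4=C_4(H)$ large, then the level and the other two error terms are negligible compared with the centering. The test then rejects with probability tending to one. Since $a-b\asymp\theta$ on $\mathcal A$ and $\eta$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:example}}\label{sub:example}
We first bound the information about $\theta$ in terms of the conditional correlations $G$ of Section \ref{sec:process}.

\begin{proposition}\label{prop:tv}
Let $W$ be ferromagnetic on a finite set containing $\{1,\dots,n\}$. Let $Z_t=\xi_t+W_t$, where the $\xi_t$ are independent standard normal variables, independent of $W$. Let $P_\theta$ be the law of $(|Z_t|e^{\theta\sgn Z_t})_{t\le n}$. Then, with an absolute constant $C$,
$$
\|P_\theta-P_0\|_{TV}\le C\theta^2\Big(\sum_{t,u=1}^n\E\big[(1+W_t^2)^2(1+W_u^2)^2G_{tu}^2\big]\Big)^{1/2}.
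$$
\end{proposition}
\begin{proof}
Let $p_\theta(\cdot\,|w)$ be the density of one observation given $W_t=w$. Then $p_\theta(\cdot\,|-w)=p_{-\theta}(\cdot\,|w)$. For $Z\sim\mathcal N(w,1)$, the ratio $p_\theta(\cdot\,|w)/p_0(\cdot\,|w)$ is the conditional expectation, given $|Z|$, of
$$
\lambda_\theta=\frac{e^{-\theta\sgn Z}\varphi(e^{-\theta\sgn Z}Z-w)}{\varphi(Z-w)}.
$$
For $|\theta|\le1$ and $j=1,2$,
$$
|\partial_\theta^j\lambda_\theta|\le C(1+Z^2+w^2)^je^{C|\theta|(1+Z^2+w^2)}.
$$
So $\|\partial^j_\theta\lambda_\theta\|_2\le C(1+w^2)^j$ as long as $|\theta|(1+w^2)$ is below a small absolute constant.

We now condition on $|W|$. Write
$$
\frac{p_{\pm\theta}(\cdot\,|\,|W_t|)}{p_0(\cdot\,|\,|W_t|)}=1+e_t\pm o_t,\qquad B_t=C_*\theta^2(1+W_t^2)^2.
$$
The functions $e_t$ and $o_t$ have mean zero under $p_0(\cdot\,|\,|W_t|)$. If $C_*$ is a large absolute constant and $B_t\le\frac12$, Taylor's formula gives $\|e_t\|\le B_t$ and $\|o_t\|^2\le B_t$ in the corresponding $L^2$ space.

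Let $M=(B_t^{1/2}G_{tu}B_u^{1/2})_{t,u\le n}$, and suppose that its Hilbert--Schmidt norm satisfies $\|M\|\le\frac12$. Note that $M_{tt}=B_t$. Let $\sigma,\sigma'$ be conditionally independent copies of the signs of $W$. The conditional law of the data under $\theta=0$ is a product measure. Thus the $\chi^2$ divergence between the two conditional laws satisfies
$$
1+\chi^2=\E\prod_t\Big(1+\|e_t\|^2+(\sigma_t+\sigma'_t)\langle e_t,o_t\rangle+\sigma_t\sigma'_t\|o_t\|^2\Big).
$$
Each factor is nonnegative, being an inner product of two likelihood ratios. We use $1+x\le e^x$, expand the exponential of the sign-dependent part in a power series, and apply \eqref{eq:newman} to each term. With independent Gaussian vectors $g,g'$ of covariance $G$ and with $B=(B_t)_{t\le n}$, this gives
\begin{align*}
1+\chi^2&\le e^{|B|^2}\,\E\exp\Big(\sum_tB_t^{3/2}(g_t+g'_t)+\sum_tB_tg_tg'_t\Big)\\
&=e^{|B|^2}\det(I-M^2)^{-1/2}\exp\big(B^\top M(I-M)^{-1}B\big)\le e^{3\|M\|^2}.
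\end{align*}
The equality is a Gaussian integral in the independent vectors $g+g'$ and $g-g'$. The last step uses $|B|\le\|M\|\le\frac12$.

The conditional total variation distance is therefore at most $2\|M\|$. This bound is trivial when $\|M\|>\frac12$. Averaging over $|W|$ proves the claim.
\end{proof}

Taking independent $W_t$ recovers the lower bound $n^{-1/4}$ for independent observations.

We now construct the example. Let $L$ be an integer with $\delta:=L^{-\beta/2}\le\frac12$. On $\Z\times\{0,1,2,\dots\}$, give the edge from $(t,k)$ to $(t+1,k)$ the conductance $h_k$, and the edge from $(t,k)$ to $(t,k+1)$ the conductance $v_k$, where
$$
h_k=L^{k(\beta+1)},\qquad v_k=L^{k(\beta-1)}.
$$
For a finite box $\Lambda$, let $Q^\Lambda$ be the principal submatrix of the weighted graph Laplacian indexed by $\Lambda$. Then $W^\Lambda\sim\mathcal N(0,(Q^\Lambda)^{-1})$ is ferromagnetic. Its covariances increase with $\Lambda$ to the Green function of the graph. We refer to \cite[Chapter 2]{LyP} for the facts on electrical networks used below.

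\begin{lemma}\label{lem:field}
The Green function is finite, and the limiting Gaussian field $W$ satisfies
\begin{equation}\label{eq:green}
0\le\Cov(W_{t,k},W_{t',k'})\le\tfrac43L^{-\beta\max(k,k')}.
\end{equation}
Let $\xi_t$ be independent standard normal variables, independent of $W$. The sequence $Y_t=(\xi_t+W_{t,0})/(1+\Var W_{0,0})^{1/2}$ is stationary, and its covariance belongs to $\mathcal R(H,A)$ for some $A=A(H,L)$.
\end{lemma}
\begin{proof}
Consider first the strip of levels $0,\dots,K$, grounded at level $K+1$. Take Fourier transforms in $t$ and put $z=2-2\cos\lambda$. The spectral density of level $k$, with respect to $d\lambda/2\pi$, is the $(k,k)$ entry of
$$
\big(z\,\mathrm{diag}(h_j)+\mathbf L\big)^{-1},
$$
where $\mathbf L$ is the positive definite Laplacian of the grounded path with conductances $v_j$. This entry is the effective resistance from $k$ to the ground, when each node $j$ of the path is also joined to the ground by a conductance $zh_j$. It increases to a limit $f_k(\lambda)$ as $K\to\infty$.

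Let $j$ be the smallest index $j\ge k$ with $zh_j\ge v_j$. Sending the whole current up to $j$ and then to the ground gives
$$
f_k\le\sum_{k\le i<j}\frac1{v_i}+\frac1{zh_j}\le2\sum_{i\ge k}\frac1{v_i+zh_i}.
$$
The mean of $(v+zh)^{-1}$ over $\lambda$ is $(v^2+4vh)^{-1/2}$. Hence $\Var W_{t,k}\le\sum_{i\ge k}L^{-i\beta}\le\frac43L^{-k\beta}$. By the maximum principle, a value of the Green function is at most each of the two corresponding diagonal values. This gives \eqref{eq:green}.

For any $j$, Dirichlet's principle with the potential $\1_{\{0,\dots,j\}}$ gives
$$
f_0\ge\Big(v_j+z\sum_{i\le j}h_i\Big)^{-1}\ge\frac1{2(v_j+zh_j)}.
$$
Since $(v_j+zh_j)^{-1}=L^{j(1-\beta)}/(1+zL^{2j})$, the two bounds show that $f_0(\lambda)\asymp|\lambda|^{\beta-1}$ on $[-\pi,\pi]$, with constants depending on $L$. Consequently
\begin{equation}\label{eq:sumvar}
\Var(W_{1,0}+\dots+W_{t,0})\asymp t^{2-\beta}.
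\end{equation}

Diagonalising $\mathbf L$ with respect to $\mathrm{diag}(h_j)$ shows that, in the strip, the spectral density of level $0$ is a nonnegative combination of functions $1/(z+\mu)$ with $\mu>0$. Each of these is the spectral density of a multiple of $x^{|t|}$ for some $x\in(0,1)$. So the covariance $r_W$ of $(W_{t,0})_t$ is nonnegative, nonincreasing and convex on $t\ge0$.

Monotonicity and \eqref{eq:sumvar} give $r_W(t)\le Ct^{-\beta}$. For an integer $j$, they then give
$$
c(jt)^{2-\beta}\le Cjt^{2-\beta}+(jt)^2r_W(t).
$$
Taking $j$ large and fixed yields $r_W(t)\ge c't^{-\beta}$. Finally, convexity gives $r_W(t)-r_W(t+1)\le2r_W(\lfloor t/2\rfloor)/t\le Ct^{-\beta-1}$.
\end{proof}

Write $G_{tu}$ for the conditional correlation of the signs of $W^\Lambda$ at $(t,0)$ and $(u,0)$, given $|W^\Lambda|$ on the whole box. By Sheppard's formula, its mean is of order $|t-u|^{-\beta}$ for large $\Lambda$. The following proposition is the main estimate.

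\begin{proposition}\label{prop:signs}
Let $0<\eta<\min(\frac17,\frac\beta2)$. If $L$ is large enough, there is $C$ such that, for all $t\ne u$ and all sufficiently large boxes $\Lambda$,
$$
\|G_{tu}\|_4\le C|t-u|^{-\beta+2\eta}.
$$
\end{proposition}
\begin{proof}
Let $R=\lceil\log^2L\rceil$, and define the nested boxes
$$
\mathcal B_k(t)=\{(i,j):|i-t|<RL^k,\ 0\le j\le k\}.
$$
The \emph{lid} of $\mathcal B_k(t)$ is the set of vertical edges joining it to level $k+1$. Let $K$ be the number of $k\ge0$ with $2RL^k\le|t-u|$. The lids of $\mathcal B_k(t)$ and $\mathcal B_k(u)$, $k<K$, are $2K$ disjoint sets of edges. We take $\Lambda$ to contain all these boxes and lids.

Put $x=(t,0)$ and $y=(u,0)$. For a set $\mathcal C$ of lids, let $G_{\mathcal C}$ be the conditional probability, given $|W^\Lambda|$, that $x\leftrightarrow y$ and that the lids with no open edge are exactly those in $\mathcal C$. By Lemma \ref{lem:closed}, $G_{tu}=\sum_{\mathcal C}G_{\mathcal C}$. We bound $G_{\mathcal C}$ in two ways.

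\emph{Step 1: lids with an open edge.} Given $W^\Lambda$, the edges are independent, and $e$ is open with probability at most $2J_e$. Hence
$$
G_{\mathcal C}\le\prod_{E\notin\mathcal C}\sum_{e\in E}2J_e,
$$
where the product is over the $l=2K-|\mathcal C|$ lids outside $\mathcal C$. Put $g_{i,k}=L^{k\beta/2}W^\Lambda_{i,k}$. For the edge $e$ from $(i,k)$ to $(i,k+1)$ we have $J_e=\delta L^{-k}|g_{i,k}g_{i,k+1}|$, and a lid at level $k$ has fewer than $2RL^k$ edges. By Minkowski's inequality, $\|G_{\mathcal C}\|_8$ is at most $(4R\delta)^l$ times the largest $L^8$ norm of a product of $2l$ variables $g_{i,k}$ in which each level occurs at most four times.

By \eqref{eq:green}, variables $g$ at levels $k$ and $k'$ have covariance between $0$ and $\frac43\delta^{|k-k'|}$. So the covariance matrix of the $2l$ variables has row sums at most $16$. It follows that $\E\exp(\sum g^2/64)\le2^l$. Since $g^8\le Ce^{g^2/64}$, we obtain
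\begin{equation}\label{eq:open}
\|G_{\mathcal C}\|_8\le(C_0R\delta)^{2K-|\mathcal C|},
\end{equation}
where $C_0$ is an absolute constant.

\emph{Step 2: closed lids.} Apply Lemma \ref{lem:closed} to the union of the lids in $\mathcal C$. The matrix $Q'$ corresponds to the random walk on the network, killed when it leaves $\Lambda$ or tries to cross a lid in $\mathcal C$. Let $\pi_{xy}$ be the probability that this walk, started at $x$, reaches $y$. Then $(Q')^{-1}_{xy}=\pi_{xy}(Q')^{-1}_{yy}=\pi_{yx}(Q')^{-1}_{xx}$, and so
$$
\E G_{\mathcal C}\le(\pi_{xy}\pi_{yx})^{1/2}.
$$

We estimate the probability that the walk leaves $\mathcal B_k(t)$ through a side. Put
$$
\phi_j=\sum_{i=j}^k\frac{h_0+\dots+h_i}{v_i},\qquad\Phi(i,j)=\phi_j\cosh\frac{i-t}{3L^k},
$$
with $\phi_{k+1}=0$. Then $L^{2k}\le\phi_j\le4L^{2k}$ for $j\le k$. At a vertex $(i,j)$ of $\mathcal B_k(t)$, the conductance-weighted sum of the increments of $\Phi$ to the neighbours equals
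$$
h_j\Big[\phi_j\Big(2\cosh\frac1{3L^k}-2\Big)-1\Big]\cosh\frac{i-t}{3L^k}.
$$
The bracket is at most $\frac89-1<0$, so $\Phi$ is superharmonic in the box. By optional stopping, a walk started in the box with $|i-t|\le RL^{k-1}$ leaves it through a side with probability at most
$$
\frac{4\cosh(R/(3L))}{\cosh(R/3)}\le8e^{-R/6}.
$$

To reach $y$, the walk must leave $\mathcal B_0(t),\dots,\mathcal B_{K-1}(t)$ in turn. When it leaves $\mathcal B_{k-1}(t)$, it is in $\mathcal B_k(t)$ with $|i-t|\le RL^{k-1}$. If the lid of $\mathcal B_k(t)$ is in $\mathcal C$, it can survive only by leaving that box through a side. By the strong Markov property, $\pi_{xy}$ is at most $8e^{-R/6}$ raised to the number of lids around $x$ that are in $\mathcal C$. The same holds for $\pi_{yx}$ and the lids around $y$. Thus
\begin{equation}\label{eq:shut}
\|G_{\mathcal C}\|_1\le(8e^{-R/6})^{|\mathcal C|/2}.
\end{equation}

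\emph{Step 3: interpolation.} Since $\eta\le\frac17$, H\"older's inequality gives $\|G_{\mathcal C}\|_4\le\|G_{\mathcal C}\|_1^\eta\|G_{\mathcal C}\|_8^{1-\eta}$. We insert \eqref{eq:open} and \eqref{eq:shut} and sum over $\mathcal C$ to get
$$
\|G_{tu}\|_4\le\Big[(8e^{-R/6})^{\eta/2}+(C_0R\delta)^{1-\eta}\Big]^{2K}.
$$
Recall that $R=\lceil\log^2L\rceil$ and $\delta=L^{-\beta/2}$. For large $L$, the bracket is therefore at most $L^{-\beta/2+\eta}$. Since $L^K>|t-u|/(2R)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
We may assume that $\eta$ is small. Choose $L$ by Proposition \ref{prop:signs}, and let $r$ be the covariance of the sequence $Y$ in Lemma \ref{lem:field}. Apply Proposition \ref{prop:tv} to $W^\Lambda$, identifying $t$ with $(t,0)$. By the Cauchy--Schwarz inequality, \eqref{eq:green} and Proposition \ref{prop:signs}, for all large $\Lambda$,
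$$
\|P_\theta-P_0\|_{TV}\le C\theta^2\Big(n+n\sum_{d=1}^nd^{-2\beta+4\eta}\Big)^{1/2}.
$$
As $\Lambda$ increases, the nondegenerate Gaussian vector $(\xi_t+W^\Lambda_{t,0})_{t\le n}$ converges in total variation to a constant multiple of $(Y_t)_{t\le n}$. The map $y\mapsto|y|e^{\theta\sgn y}$ is positively homogeneous, so the same bound holds for $\|P_{e^\theta,e^{-\theta},r}-P_{1,1,r}\|_{TV}$.

If $\beta\le\frac12$, the bound is at most $C\theta^2n^{1-\beta+2\eta}=C(\theta n^{\gamma_0+\eta})^2$. If $\beta>\frac12$, take $4\eta<2\beta-1$. The sum is then bounded in $n$, and the bound is $C\theta^2n^{1/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sub:lower}
We use Le Cam's two-point bound. Suppose that two admissible triples $(a,b,r)$ have coefficients more than $2\varepsilon$ apart in the $\ell^1$ norm, and that their laws are at total variation distance $d$. Then $\mathrm{Err}_n(\hat a,\hat b;\varepsilon,A)\ge(1-d)/2$ for all estimators.

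If $H\le\frac56$, then $\gamma=\gamma_0$. Apply Theorem \ref{thm:example} with $\eta/2$ in place of $\eta$, and compare $(1,1)$ with $(e^\theta,e^{-\theta})$ for $\theta=2n^{-\gamma-\eta}$. The last assertion of Theorem \ref{thm:lower} follows in the same way from the case $\eta=0$ of Theorem \ref{thm:example}.

If $H>\frac56$, then $\gamma=\beta$, and the obstruction is that the scale $s$ can be traded for a slowly varying component of $Y$. For $u\in[0,1]$ consider the covariance
$$
k_u(t)=(1+|t|)^{-\beta}+n^{-\beta}e^{-|t|/n}+un^{-\beta}e^{-t^2/n^2}.
$$
The functions $x^je^{-x}$ and $x^je^{-x^2}$ are bounded on $x\ge0$ for each $j\ge0$. Hence $r_u=k_u/k_u(0)$ belongs to $\mathcal R(H,A)$ with $A$ independent of $n$ and $u$. With $a=b=k_u(0)^{1/2}\in[1,\sqrt3]$ and $r=r_u$, the data are the absolute values of a Gaussian sequence with covariance $k_u$.

Let $O$ and $Z$ be independent centered Gaussian vectors of length $n\ge2$, with covariances $e^{-|t|/n}$ and $e^{-t^2/n^2}$. The total variation distance between the data for $u$ and for $0$ is at most that between $O+\sqrt uZ$ and $O$. Conditioning on $Z$ bounds the latter by $\frac12\sqrt u\,\E\|Z\|_O$, where $\|\cdot\|_O$ is the Cameron--Martin norm of $O$. With $x=e^{-1/n}$,
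$$
\E\|Z\|_O^2=\E Z_1^2+\sum_{t=2}^n\frac{\E(Z_t-xZ_{t-1})^2}{1-x^2}\le1+n\cdot\frac{3n^{-2}}{n^{-1}}=4.
$$
So the distance is at most $\sqrt u$, while the two values of $a$ differ by at least $un^{-\beta}/4$. Taking $u=n^{-\eta/2}$ completes the proof.\qed

\section{Discussion}
When the coefficients of an oscillating Gaussian process have opposite signs, long memory acts in two directions. It makes the hidden signs coherent over long stretches, which improves the rate beyond $n^{-1/4}$ once $H>\frac34$. It also makes the overall scale harder to estimate, and this effect dominates for $H>\frac56$. On the classes $\mathcal R(H,A)$ with large $A$, the exponent \eqref{eq:gamma} is the result of these two effects. Its largest value is $\frac13$, at $H=\frac56$.

Our lower bounds hold for the class, and Theorem \ref{thm:example} for one covariance with widely separated scales. We do not know whether a particular process such as fractional Gaussian noise allows a faster rate. By Proposition \ref{prop:tv}, a natural approach to this question is to study the second moment of the conditional sign correlations. It would also be of interest to remove the factors $n^{\pm\eta}$, to adapt to an unknown $H$, and to let the sampling step tend to zero as in \cite{ITV}.

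\end{document}
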